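# Almost-Polynomial Hardness of Power Scheduling With a Sum-of-Squares Covering Constraint Under Almost-ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of dispatching a cheapest set of units whose output meets a demand, where output is measured by a sum of $K$ squares of linear functions with non-negative coefficients. The problem has a polynomial time approximation scheme for $K=2$, and its packing counterpart has a constant-factor approximation for every $K$. We show that when $K$ is part of the input, covering cannot be approximated in polynomial time within $2^{(\log K)^{1-\epsilon}}$, for any fixed $\epsilon>0$, assuming that 3SAT needs almost exponential time (Almost-ETH). This holds for unit costs, and even if the demand may be missed by the same factor. Under the same hypothesis, our reduction shows that sparse principal component analysis in dimension $n$ cannot be approximated within $2^{(\log n)^{1-\epsilon}}$, even for completely positive matrices. We also give an $O(K^{1/3})$-approximation algorithm for the covering problem that meets the demand in full.

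## 1 Introduction

Many operating constraints in energy systems are sums of squares of linear functions. Squared apparent power in an alternating current system is a sum of two squares. The drop in squared pressure along a gas pipeline has one square per pipe, and the energy used by a speed-scalable processor has one square per core (Klimm et al. 2022). In general, the number $K$ of squares grows with the system.

The *packing* problem maximizes a linear profit subject to an upper bound on such a sum. For $K=2$ it is the Complex-Demand Knapsack Problem (Yu and Chau 2013), which has a polynomial time approximation scheme (PTAS) (Chau, Elbassioni, and Khonji 2016). There is also a PTAS for every fixed $K$ (Elbassioni and Nguyen 2017). For unbounded $K$, Klimm et al. (2022) gave a $0.618$-approximation and proved APX-hardness. Thus an arbitrary number of squares costs only a constant factor.

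The *covering* problem, a form of economic dispatch, minimizes a linear cost subject to a lower bound on the sum. Its continuous relaxation is non-convex, and much less is known about it. For $K=2$, Elbassioni, Karapetyan, and Nguyen (2019) gave a quasi-polynomial time scheme. Nguyen et al. (2023) improved this to a PTAS by solving the relaxation. They noted that their method does not extend to more squares, and asked about every fixed $K$. We take up the general case, where $K$ is part of the input. Does covering, like packing, keep a constant approximation factor?

A negative answer has to overcome a known obstacle. Choosing $k$ units of largest output resembles Densest $k$-Subgraph, for which Manurangsi (2026) proved almost-polynomial hardness. However, the matrix of a sum of squares is positive semi-definite (PSD). Chan, Papailiopoulos, and Rubinstein (2016) met this difficulty for sparse principal component analysis (PCA) and called it the *PSD challenge*: shifting or squaring the adjacency matrices of the known hard graphs destroys the gap. They proved NP-hardness for some factor slightly above $1$, and hardness for every constant factor under the Small-Set Expansion Hypothesis.

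Larger gaps are known when coefficients of both signs are allowed. Barak et al. (2012) gave a subexponential reduction from 3SAT to the $2\to4$ norm with gap $2^{(\log n)^{1/2-\epsilon}}$. A dyadic decomposition transfers this gap to sparse PCA at a logarithmic loss. See also Bhattiprolu (2026) for the related problem of subspace distortion. Signed matrices, however, are not instances of the scheduling problem.

Our contributions are the following.

- We prove that, under the Almost-Exponential Time Hypothesis (Almost-ETH), the covering problem has no polynomial time $2^{(\log K)^{1-\epsilon}}$-approximation (Theorem 1 and Corollary 1). The result holds for unit costs and non-negative integer coefficients, and survives relaxing the demand by the same factor. With $n$ units, $K$ can be as large as $n$ or as small as $2^{(\log n)^\kappa}$, for any fixed $\kappa>0$.

- Under the same hypothesis, we obtain hardness within $2^{(\log n)^{1-\epsilon}}$ for sparse PCA (Corollary 2). This raises the exponent $1/2$ above to $1$. It also holds for *completely positive* matrices, that is, matrices $P^\top P$ with $P\ge0$.

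- We give an $O(K^{1/3})$-approximation algorithm for arbitrary costs and non-negative coefficients (Theorem 3). Under Almost-ETH, the best ratio as a function of $K$ therefore lies between almost polynomial and polynomial.

**Remark.** Our reduction is deterministic and unconditional. It has subexponential size, as in birthday repetition (Aaronson, Impagliazzo, and Moshkovitz 2014), so it does not prove NP-hardness. Almost-ETH is the hypothesis used by Manurangsi (2026). We do not use the stronger ETH or Gap-ETH, which that paper reports to have been refuted.

## 2 Problem Formulations and Notation

There are $n$ units. Unit $i$ has a cost $c_i>0$ and an output vector $p_i\in\mathbb Q_+^K$, which is the $i$-th column of a matrix $P$. Given a demand $C>0$, the covering problem is

$$
(\mathsf{MinSQ})\qquad \min_{x\in\{0,1\}^n}\ c^\top x\qquad\text{s.t.}\qquad \|Px\|^2=\sum_{r=1}^K\Big(\sum_{i=1}^nP_{ri}x_i\Big)^2\ge C .
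$$

The case $K=2$ is the problem $\mathsf{MinCKP}$ of Nguyen et al. (2023).

Our lower bounds go through a promise problem $\mathsf{GapSQ}[g]$, where $g\ge2$ is an integer. Given $P\in\mathbb Z_+^{K\times n}$, a positive integer $k$ and a rational $C>0$, it asks to distinguish two cases.

- **Yes:** some $x\in\{0,1\}^n$ with exactly $k$ ones satisfies $\|Px\|^2\ge C$.
- **No:** every $y\in\mathbb R^n$ with at most $gk$ non-zero entries satisfies $\|Py\|^2\le \dfrac{C}{g^2k}\|y\|^2$.

**Complexity assumption.** *Almost-ETH* states that there is no constant $\delta>0$ for which a deterministic algorithm decides 3SAT with $N$ clauses in time $O(2^{N^{1-\delta}})$. Counting variables instead of clauses gives an equivalent hypothesis (Manurangsi 2026, Hypothesis 3 and Lemma 4). All algorithms in this paper are deterministic.

**Known tools.** We use two facts, both found in Dinur (2007).

- **(F1)** A 3SAT formula with $N$ clauses can be mapped in polynomial time to one with $O(N\,\mathrm{polylog}\,N)$ clauses in which each variable occurs $O(1)$ times. Satisfiable formulas stay satisfiable. If the original formula is unsatisfiable, every assignment violates a constant fraction of the new clauses.
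- **(F2)** For every $D$, one can construct in time $D^{O(1)}$ a regular multigraph on $D$ vertices that has constant degree and edge expansion at least a positive constant.

**Notations.** We write $[n]=\{1,\dots,n\}$, use $\|\cdot\|$ for the Euclidean norm, and take $\log$ to base $2$. For $S\subseteq[n]$, let $p(S)=\sum_{i\in S}p_i$ and $c(S)=\sum_{i\in S}c_i$. The relation $A\preceq A'$ means that $A'-A$ is PSD. The optimal cost is denoted by $\mathrm{OPT}$.

## 3 Hardness of Approximation for MinSQ

In this section we prove our main result.

**Theorem 1.** *Assume Almost-ETH, and fix rationals $\epsilon\in(0,1)$ and $\kappa\in(0,1]$. No polynomial time algorithm solves $\mathsf{GapSQ}[g]$ on instances with*
$$K=2^{\lfloor(\log n)^\kappa\rfloor}\qquad\text{and}\qquad g=2^{\lceil(\log K)^{1-\epsilon}\rceil}.$$

We start from a gap version of bounded-degree Max-Cut. The following lemma is standard (cf. Papadimitriou and Yannakakis 1991). We include a proof because the size of the graph matters.

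**Lemma 1.** *There are absolute constants $\Delta\in\mathbb N$ and $\sigma\in(0,1)$ for which the following holds. A 3SAT formula with $N$ clauses can be mapped in polynomial time to a rational $b\in[0,1]$ and a multigraph $([m],E)$ with maximum degree at most $\Delta$ and $m=O(N\,\mathrm{polylog}\,N)$. Define the symmetric matrix $L$ by*
$$y^\top Ly=\frac1{2\Delta}\sum_{ii'\in E}(y_i-y_{i'})^2 .$$
*If the formula is satisfiable, then $z^\top Lz\ge bm$ for some $z\in\{\pm1\}^m$. Otherwise $z^\top Lz\le(b-\sigma)m$ for all $z\in\{\pm1\}^m$.*

**Proof.** Apply (F1), and repeat literals so that each clause has three. Create a vertex for each literal of each variable. For each clause $q=\ell_1\vee\ell_2\vee\ell_3$, create complementary vertices $y_q,\bar y_q$ and a vertex $f_q$. Add the following gadgets:

- an edge between each complementary pair;
- triangles on $(\ell_1,\ell_2,y_q)$ and $(\bar y_q,\ell_3,f_q)$, with loops deleted;
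- for each edge $qq'$ of an expander (F2) on the clauses, a path of length two from $f_q$ to $f_{q'}$ through a new vertex.

The graph has bounded degree, and $m$ is linear in the number of clauses. Let $U$ be the sum of the maximum cut sizes of the gadgets. A satisfying assignment, with every $f_q$ false, extends to a cut of size $U$.

Conversely, a cut of size $U-e$ is suboptimal on at most $e$ gadgets. By expansion, all but $O(e)$ of the vertices $f_q$ lie on one side, which we call false. A clause is satisfied if its $f_q$ is false and its two triangles and its complementary pairs are cut optimally. Hence only $O(e)$ clauses are violated, so $e=\Omega(m)$ for an unsatisfiable formula. Since $z^\top Lz$ is $2/\Delta$ times the cut size, we can take $b=2U/(\Delta m)$. ∎

We call this promise problem $\mathsf{GapCut}$. Note that $0\preceq L\preceq I$. Theorem 1 rests on the following reduction.

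**Theorem 2.** *There is an absolute constant $\lambda_0>0$ with the following property. Consider a $\mathsf{GapCut}$ instance on $m$ vertices. Let $\lambda\le\lambda_0$ be the reciprocal of a positive integer, let $n=2^{\lceil\lambda m\rceil}$, and let $K,g$ be integers with*
$$m^4\le K\le n,\qquad 1\le\log g\le\lambda^{54}\log K .$$
*Then an instance of $\mathsf{GapSQ}[g]$ with $n$ units, $K$ squares and the same answer can be computed in time $n^{O(1)}$, where the exponent is an absolute constant.*

*A high-level description.* The units are $n$ pseudorandom vertices of the cube $\{\pm1\}^m$. We count the units in a *cap*, that is, beyond a hyperplane at a given distance from the origin. To second order the cube looks like a Gaussian, and all directions give the same count. A fourth-order term favors directions whose coordinates have equal magnitude, and these directions are cuts. We perturb the inner product by a multiple of $L$ that is too small to override this preference. The fullest cap then points towards a nearly maximum cut (Lemmas 2–4). The link between cap probabilities and the shape of a random subset of the cube goes back to Dyer, Füredi, and McDiarmid (1992).

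The resulting gap in the height of a cap is tiny, but the gap in the number of units is exponential. We turn the second gap into a bound on the number of pairs with a large inner product (Lemma 5). This bound is strong enough to let us raise the Gram matrix to a high entrywise power, which amplifies the first gap and keeps the matrix PSD (Lemma 6).

The hypotheses of Theorem 2 imply $m\ge\log K\ge\lambda^{-54}$. In the estimates below we use this freely, and we take $\lambda_0$ small enough in terms of $\Delta$, $\sigma$ and the constants of (F2). Set

$$
\eta=\frac{\Delta\lambda^3}{2},\qquad \beta=\lambda^4,\qquad \gamma=\lambda^7,\qquad \tau=\tanh\lambda,\qquad \Lambda=\lambda\tau-\ln\cosh\lambda .
$$

Then $0.9\lambda\le\tau\le\lambda$ and $0\le\Lambda\le\lambda^2$.

### 3.1 Caps of a small subset of the cube

We first quantify the fourth-order term. For $\theta\in\mathbb R^m$ with $\|\theta\|^2=m$, define $\rho(\theta)\ge0$ by
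$$\rho(\theta)^2=\frac1m\sum_{i=1}^m(|\theta_i|-1)^2 .$$

**Lemma 2.** *If $\|\theta\|^2=m$, then*
$$\sum_{i=1}^m\ln\cosh(\lambda\theta_i)\le m\ln\cosh\lambda-\frac{\lambda^4\rho(\theta)^2m}{28}.$$

**Proof.** For $x\ge0$ let $\varphi(x)=\ln\cosh(\lambda x)-\lambda\tau x^2/2$. It suffices to show that $\varphi(x)\le\varphi(1)-\lambda^4(x-1)^2/28$, and then sum over $x=|\theta_i|$.

We have $\varphi'(x)=\lambda^2x\,(T(\lambda x)-T(\lambda))$, where
$$T(u)=\frac{\tanh u}{u}=\sum_{i\ge1,\ i\text{ odd}}\frac{8}{\pi^2i^2+4u^2}.$$
Every term is decreasing for $u\ge0$. The first term alone gives $T(u)-T(u')\ge(u'^2-u^2)/7$ for $0\le u\le u'\le1$.

For $x\le1$ we get $\varphi'(x)\ge\lambda^4x(1-x^2)/7$. Hence
$$\varphi(1)-\varphi(x)\ge\lambda^4(1-x^2)^2/28\ge\lambda^4(1-x)^2/28 .$$
For $1\le x\le2$ we get $-\varphi'(x)\ge\lambda^4x(x^2-1)/7$. For $x\ge2$, the bound $T(\lambda x)\le T(2\lambda)$ gives $-\varphi'(x)\ge3\lambda^4x/7$. So $-\varphi'(x)\ge\lambda^4(x-1)/14$ for all $x\ge1$, and integration finishes the proof. ∎

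We choose the vertices of the cube by the Gilbert–Varshamov construction. Let $t=2\lceil12\lambda^2m\rceil$. Greedily pick $h_1,\dots,h_m\in\mathbb F_2^{\log n}$ so that none is a sum of fewer than $t$ earlier ones. This is possible because
$$\sum_{i\le t}\binom mi\le(em/t)^t=2^{O(\lambda^2\log(1/\lambda)m)}<n .$$
It takes time $n^{O(1)}$: for each vector, maintain the least number of chosen $h_i$ that sum to it.

Each $w\in\mathbb F_2^{\log n}$ gives a point $((-1)^{h_i^\top w})_{i\in[m]}$. List these points, with repetitions, as $\xi^1,\dots,\xi^n$, and let $\xi$ be a uniformly random entry of the list. Any $t$ of the $h_i$ are linearly independent. Therefore every polynomial of degree at most $t$ has the same mean on the list as on the whole cube.

**Lemma 3.** *The following bounds hold.*

*(a) If $\|\theta\|^2=m$ and $0\le s\le2$, then*
$$\Pr[\theta^\top\xi\ge s\tau m]\le4\exp\Big(-m\Big(\Lambda+(s-1)\lambda\tau+\frac{\lambda^4\rho(\theta)^2}{28}\Big)\Big).$$

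*(b) If $z\in\{\pm1\}^m$, then*
$$\Pr\big[|z^\top\xi|\ge(1-\beta)\tau m\big]\ge\tfrac14\exp\big(-m(\Lambda+\beta\lambda\tau)\big).$$

**Proof.** We follow the proof of Cramér's theorem, replacing the exponential by the polynomial
$$\Psi(u)=\sum_{i=0}^{t/2}\frac{u^{2i}}{(2i)!}.$$
It is increasing in $|u|$ and at most $\cosh u$. If $|u|\le t/6$, then $\cosh u-\Psi(u)\le\sum_{i>t}(e|u|/i)^i\le2^{-t}\le1/4$. Thus
$$\tfrac14e^{|u|}\le\Psi(u)\le e^{|u|}\qquad\text{for }|u|\le4\lambda^2m.\tag{1}$$
Since $\Psi$ has degree $t$, every $y\in\mathbb R^m$ satisfies
$$\mathbb E\,\Psi(y^\top\xi)\le\prod_i\cosh y_i.\tag{2}$$

For (a), Markov's inequality bounds the probability by $\mathbb E\,\Psi(\lambda\theta^\top\xi)/\Psi(\lambda s\tau m)$. Now apply (1), (2) and Lemma 2.

For (b), let $X=|z^\top\xi|$. The $2i$-th moment of a sum of $m$ independent signs is at most the Gaussian moment $(2i)!\,m^i/(2^ii!)$. Computing the mean of $\Psi$ on the whole cube, we get
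$$\mathbb E\,\Psi(\lambda X)\ge\cosh^m\lambda-\sum_{i>t/2}\frac{(\lambda^2m/2)^i}{i!}\ge\cosh^m\lambda-2^{-t/2}\ge\tfrac12\cosh^m\lambda.\tag{3}$$

Put $\lambda_\pm=\lambda\pm\beta\tau$ and $x_\pm=(1\pm\beta)\tau m$. The function $y\mapsto\ln\Psi(e^y)$ is convex, since $\Psi$ has non-negative coefficients. So for $x\ge0$ the ratio $\Psi(\lambda x)/\Psi(\lambda_+x)$ is non-increasing, and $\Psi(\lambda x)/\Psi(\lambda_-x)$ is non-decreasing. By (1) and (2), the events $X>x_+$ and $X<x_-$ contribute to $\mathbb E\,\Psi(\lambda X)$ at most
$$\frac{\Psi(\lambda x_\pm)}{\Psi(\lambda_\pm x_\pm)}\,\mathbb E\,\Psi(\lambda_\pm X)\le4e^{(\lambda-\lambda_\pm)x_\pm}\cosh^m\lambda_\pm\le4e^{-\beta^2\tau^2m/2}\cosh^m\lambda ,$$
respectively. The last step uses $\ln\cosh\lambda_\pm\le\ln\cosh\lambda\pm\beta\tau^2+\beta^2\tau^2/2$.

As $\beta^2\tau^2m\ge\lambda^{10}m/2$, each contribution is at most $\frac18\cosh^m\lambda$. Together with (3), this gives
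$$e^{\lambda x_+}\Pr[x_-\le X\le x_+]\ge\tfrac14\cosh^m\lambda,$$
which implies (b). ∎

We now bring in the graph.

**Lemma 4.** *In time $n^{O(1)}$ one can compute a dimension $D\le m^2$, vectors $v_1,\dots,v_n\in D^{-1/2}\{-1,0,1\}^D$, a positive integer $k$ and a rational $a\in(0,2\lambda]$ with the following properties.*

*(a) In the Yes case of $\mathsf{GapCut}$, some unit vector $u$ satisfies $u^\top v_i\ge a+\gamma$ for at least $k$ indices $i$.*

*(b) In the No case, every unit vector $u$ satisfies $u^\top v_i\ge a$ for at most $ke^{-\gamma m}$ indices $i$.*

**Proof.** Let $M=\lambda^{-3}$. Let $R$ be the matrix whose rows are $M$ copies of each standard basis vector $e_i^\top$, $i\in[m]$, and one row $\frac12(e_i-e_{i'})^\top$ for each edge $ii'$. It has $D=Mm+|E|\le(1+\eta)Mm\le m^2$ rows, and
$$R^\top R=MH,\qquad\text{where } H=I+\eta L.$$
Set $v_i=R\xi^i/\sqrt D$. Define
$$\omega=\sqrt{Mm/D},\qquad \nu=1-\eta b,\qquad a_0=\frac{\omega\tau}{\sqrt\nu},\qquad k_0=\frac n8e^{-m(\Lambda+\beta\lambda\tau)}.$$
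Then $\lambda/2\le a_0\le2\lambda$ and $k_0\ge2^{\lambda m-3}e^{-2\lambda^2m}\ge8$. Choose an integer $k\in[k_0/2,k_0]$ and a rational $a\in[(1-4\beta)a_0,(1-3\beta)a_0]$. Numerical evaluation to $m^{O(1)}$ bits suffices for both choices.

The unit vectors in the column space of $R$ are exactly the vectors $u_\theta=RH^{-1}\theta/\|RH^{-1}\theta\|$ with $\|\theta\|^2=m$. They satisfy
$$u_\theta^\top v_i=\omega\,\frac{\theta^\top\xi^i/m}{\sqrt{\theta^\top H^{-1}\theta/m}}.\tag{4}$$
Write $\ell(\theta)=\theta^\top L\theta/m\in[0,1]$. From $0\preceq L\preceq I$ we get
$$1-\eta\ell(\theta)\le\theta^\top H^{-1}\theta/m\le1-\eta\ell(\theta)+\eta^2.\tag{5}$$

For (a), take $z\in\{\pm1\}^m$ with $\ell(z)\ge b$. By Lemma 3(b), after possibly replacing $z$ by $-z$, at least $k_0$ indices satisfy $z^\top\xi^i\ge(1-\beta)\tau m$. For these indices, (4), (5) and $\eta^2\le\beta$ give
$$u_z^\top v_i\ge\frac{\omega(1-\beta)\tau}{\sqrt{\nu+\eta^2}}\ge(1-\beta)(1-\eta^2)a_0\ge(1-2\beta)a_0\ge a+\beta a_0\ge a+\gamma .$$

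For (b), we may assume that $u=u_\theta$. Indeed, projecting $u$ onto the column space of $R$ and normalizing does not decrease any positive $u^\top v_i$. By (4) and (5), the inequality $u_\theta^\top v_i\ge a$ implies $\theta^\top\xi^i\ge s_\theta\tau m$, where
$$s_\theta=(1-4\beta)\sqrt{(1-\eta\ell(\theta))/\nu}.$$
We distinguish two cases.

- **Case 1: $\rho(\theta)\le\sigma/4$.** Let $z\in\{\pm1\}^m$ agree in sign with $\theta$, so that $\|\theta-z\|=\rho(\theta)\sqrt m$. Then
$$\ell(\theta)-\ell(z)=(\theta-z)^\top L(\theta+z)/m\le2\rho(\theta),$$
and hence $\ell(\theta)\le b-\sigma/2$. It follows that $s_\theta\ge(1-4\beta)\sqrt{1+\eta\sigma/2}\ge1+2\beta$, because $\beta/\eta=O(\lambda)$. Apply Lemma 3(a) with $s=1+2\beta$.

- **Case 2: $\rho(\theta)>\sigma/4$.** Here $s_\theta\ge(1-4\beta)(1-\eta)\ge1-2\eta$. Apply Lemma 3(a) with $s=1-2\eta$. Since $(\eta+\beta)\lambda\tau=O(\lambda^5)$, we have
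$$-2\eta\lambda\tau+\lambda^4\sigma^2/448\ge2\beta\lambda\tau .$$

In both cases the number of indices is at most
$$4ne^{-m(\Lambda+2\beta\lambda\tau)}\le64ke^{-\beta\lambda\tau m}\le64ke^{-\lambda^6m/2}\le ke^{-\gamma m}.\qquad∎$$

### 3.2 From caps to sums of squares

The next lemma says that if all caps are sparse, then few pairs have a large inner product. Its last step is the counting argument of Kővári, Sós, and Turán (1954). Manurangsi (2026) uses such counting for Densest $k$-Subgraph.

**Lemma 5.** *Let $a>0$, and let $w_1,\dots,w_s$ be vectors of norm at most $1$. Suppose that every unit vector $u$ satisfies $u^\top w_i\ge a$ for at most $\delta s$ indices $i$. Then for every integer $r\ge1$, the fraction of pairs $(i,i')\in[s]^2$ with $w_i^\top w_{i'}>a^2+a/\sqrt r$ is at most $(r\delta)^{1/r}$.*

**Proof.** Call such a pair *heavy*, and let $q$ be the fraction of heavy pairs. Draw $Y_1,\dots,Y_{r+1}$ independently and uniformly from the list, and put $X_i=Y_1+\dots+Y_i$. Since $Y_{i+1}$ is independent of $X_i$, with probability at least $1-r\delta$ we have
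$$X_i^\top Y_{i+1}\le a\|X_i\|\qquad\text{for all }i\in[r].\tag{6}$$

Suppose that (6) holds. Then $\|X_{i+1}\|^2\le(\|X_i\|+a)^2+1$, and induction gives $\|X_i\|\le ai+\sqrt i$. Consequently $X_r^\top Y_{r+1}\le r(a^2+a/\sqrt r)$. So at least one of the $r$ pairs $(Y_i,Y_{r+1})$ is not heavy.

On the other hand, conditioning on $Y_{r+1}$ and applying Jensen's inequality shows that all $r$ pairs are heavy with probability at least $q^r$. Therefore $q^r\le r\delta$. ∎

We next realize an entrywise power, approximately, by a non-negative matrix with few rows. The use of expander walks follows the derandomized graph products of Alon et al. (1995).

**Lemma 6.** *Let $v_1,\dots,v_n\in D^{-1/2}\{-1,0,1\}^D$, let $\zeta\in(0,1/2]$, and let $j\ge1$ be an integer. Put $\mu_{ii'}=(1+v_i^\top v_{i'})/2$. There are a non-negative integer matrix $P$ with at most $D\zeta^{-O(j)}$ rows and a positive integer $Z$ such that $A=P^\top P/Z$ satisfies*
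$$\mu_{ii'}^{\,j}\le A_{ii'}\le\min\{1,(\mu_{ii'}+\zeta)^j\}\qquad\text{for all }i,i'\in[n].$$
*Both can be computed in time polynomial in $n$, $D$ and $\zeta^{-j}$.*

**Proof.** Take the expander (F2) on $[D]$, make it lazy by adding loops, and raise it to a power $O(\log(1/\zeta))$. By Cheeger's inequality, we obtain a $d$-regular multigraph with $d=\zeta^{-O(1)}$ whose transition matrix $W$ satisfies
$$J\preceq W\preceq J+\zeta I,$$
where all entries of $J$ equal $1/D$.

Write $s_i=\sqrt D\,v_i$, viewed as a function on $[D]$. The matrix $P$ has one row for each walk $(w_1,\dots,w_j)$, counted with multiplicity, and each sign vector $\chi\in\{\pm1\}^j$. The entry of this row in column $i$ is
$$\prod_{l=1}^j\big(1+\chi_l\,s_i(w_l)\big)\in\mathbb Z_+ .$$
There are $2^jDd^{j-1}$ rows. Let $Z=4^jDd^{j-1}$.

Fix $i,i'$, and put $f(w)=(1+s_i(w)s_{i'}(w))/2\in[0,1]$. The mean of $f$ is $\mu=\mu_{ii'}$. Summing over $\chi$ shows that $A_{ii'}$ is the expectation of $\prod_lf(w_l)$ over a uniformly random walk. In particular $A_{ii'}\le1$, and we may assume that $\mu>0$.

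Let $F=\mathrm{diag}(f)$ and $Q=F^{1/2}WF^{1/2}$, and let $y$ be the unit vector with entries $\sqrt{f(w)/(\mu D)}$. Then
$$A_{ii'}=\mu\,y^\top Q^{j-1}y\qquad\text{and}\qquad\mu\,yy^\top\preceq Q\preceq\mu\,yy^\top+\zeta I .$$
The largest eigenvalue of $Q$ is at most $\mu+\zeta$, which gives the upper bound. Since $Q$ is PSD, Jensen's inequality gives $y^\top Q^{j-1}y\ge(y^\top Qy)^{j-1}\ge\mu^{j-1}$, which is the lower bound. ∎

**Proof (of Theorem 2).** Take $v_1,\dots,v_n$, $k$ and $a$ from Lemma 4. Set
$$\zeta=\lambda^{15},\qquad j=2\zeta^{-1}\lceil\log g\rceil,\qquad h=\frac{1+a^2}{2}+2\zeta\in\big[\tfrac12,1\big].$$
Let $P$, $Z$ and $A$ be given by Lemma 6, and put $C=Zk^2(h+2\zeta)^j$. Since $1+x\ge2^x$ on $[0,1]$,
$$\Big(\frac{h+2\zeta}{h}\Big)^j\ge(1+2\zeta)^j\ge2^{2\zeta j}\ge g^4.\tag{7}$$

*Size.* We have
$$j\le\lambda^{-16}\log g\le\lambda^{38}\log K\le\lambda^{38}m.\tag{8}$$
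Thus $\zeta^{-O(j)}\le\sqrt K$. Also $D\le m^2\le\sqrt K$. So $P$ has at most $K$ rows, and we add zero rows to make the number exactly $K$. The construction takes time $n^{O(1)}$.

*Yes case.* Let $S$ consist of $k$ of the indices in Lemma 4(a). The average of $v_i$ over $S$ has norm at least $a+\gamma$. Hence the average of $\mu_{ii'}$ over $S\times S$ is at least $(1+a^2+\gamma^2)/2\ge h+2\zeta$. By Lemma 6 and convexity, the indicator vector $x$ of $S$ satisfies
$$\|Px\|^2\ge Z\sum_{i,i'\in S}\mu_{ii'}^{\,j}\ge Zk^2(h+2\zeta)^j=C.$$

*No case.* Let $y$ be supported on a set $S$ with $|S|\le gk$. Pad the list $(v_i)_{i\in S}$ with zero vectors to length $gk$. By Lemma 4(b), Lemma 5 applies with $\delta=e^{-\gamma m}$ and $r=\zeta^{-2}$. Using (8), the fraction of heavy pairs is at most
$$(r\delta)^{1/r}\le2e^{-\lambda^{37}m}\le2\cdot4^{-j}\le2h^{2j}.$$
For a heavy pair we use $A_{ii'}\le1$. Every other pair in $S\times S$ has $\mu_{ii'}\le(1+a^2+a\zeta)/2\le h-\zeta$, and so $A_{ii'}\le h^j$. It follows that
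$$\sum_{i,i'\in S}A_{ii'}^2\le3(gk)^2h^{2j}.$$
The Frobenius norm bounds the operator norm. By (7) and $g\ge2$, we conclude that
$$\|Py\|^2\le2Zgk\,h^j\|y\|^2\le\frac{2C}{g^3k}\|y\|^2\le\frac{C}{g^2k}\|y\|^2.\qquad∎$$

**Proof (of Theorem 1).** Given a formula with $N$ clauses, apply Lemma 1. We may assume that $m$ exceeds any given constant, since otherwise exhaustive search solves the cut instance. Take $\lambda=1/\lceil m^{\epsilon\kappa/100}\rceil$ and $n=2^{\lceil\lambda m\rceil}$, and define $K$ and $g$ as in the statement.

Then $\log n\ge m^{0.98}$ and $\log K\ge m^{0.9\kappa}$. Hence $m^4\le K\le n$ and $(\log K)^\epsilon\ge2\lambda^{-54}$. Therefore
$$1\le\log g\le2(\log K)^{1-\epsilon}\le\lambda^{54}\log K,$$
and Theorem 2 applies. A polynomial time algorithm for the resulting instance would decide the formula in time
$$N^{O(1)}+2^{O(m^{1-\epsilon\kappa/100})}=O\big(2^{N^{1-\epsilon\kappa/200}}\big),$$
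contrary to Almost-ETH. ∎

### 3.3 Consequences

**Corollary 1.** *Assume Almost-ETH, and let $K$ and $g$ be as in Theorem 1. No polynomial time algorithm returns, for every feasible unit-cost instance of $\mathsf{MinSQ}$ with $K$ squares, a vector $x\in\{0,1\}^n$ with*
$$c^\top x\le g\cdot\mathrm{OPT}\qquad\text{and}\qquad\|Px\|^2>C/g.$$
*In particular, $\mathsf{MinSQ}$ has no polynomial time $2^{(\log K)^{1-\epsilon}}$-approximation.*

**Proof.** Given an instance of $\mathsf{GapSQ}[g]$, answer No if the all-ones vector does not meet the demand. Otherwise run the algorithm. In the Yes case $\mathrm{OPT}\le k$, so it returns at most $gk$ units with output above $C/g$. In the No case no such set exists. ∎

Sparse PCA asks, for a PSD matrix $Q$ and an integer $k$, to maximize $y^\top Qy$ over unit vectors $y\in\mathbb R^n$ with at most $k$ non-zero entries.

**Corollary 2.** *Assume Almost-ETH, and fix $\epsilon\in(0,1)$. Sparse PCA has no polynomial time approximation within $2^{(\log n)^{1-\epsilon}}$. This holds even if $Q=P^\top P$ for a given $P\in\mathbb Z_+^{n\times n}$, and even if the algorithm may exceed the sparsity bound by the same factor.*

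**Proof.** By decreasing $\epsilon$ we may assume that it is rational. Apply Theorem 1 with $\kappa=1$, where the constructed instances have $K=n$. In the Yes case, the vector $x/\sqrt k$ has value at least $C/k$. In the No case, every unit vector with at most $gk$ non-zero entries has value at most $C/(g^2k)$. ∎

Constant factors are excluded by a weaker assumption. Apply Theorem 2 with $\lambda=1/\lceil m^{1/60}\rceil$, $K=n$ and a constant $g$. A polynomial time constant-factor approximation for either problem then decides 3SAT in time $2^{O(N^{0.99})}$.

## 4 An Approximation Algorithm for MinSQ

In this section we show that a ratio polynomial in $K$ is attainable without relaxing the demand.

**Theorem 3.** *There is a polynomial time $(4\lceil K^{1/3}\rceil+16)$-approximation algorithm for $\mathsf{MinSQ}$.*

We run Algorithm 1 for every budget of the form $B=2^l\min_ic_i$ with $l\ge0$ an integer and $B\le2c([n])$, and return the cheapest feasible output. This takes polynomial time, and one of these budgets satisfies $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$.

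The first two phases compensate for the interaction of the missed optimal units with one another. The third compensates for their interaction with the selected units.

> **Algorithm 1: Greedy Covering**
>
> **Require:** An instance of $\mathsf{MinSQ}$ and a budget $B>0$.
>
> **Ensure:** A set $S$ of units, which is feasible if $B\ge\mathrm{OPT}$.
>
> 1. Discard all units with $c_i>B$. Set $S\leftarrow\emptyset$ and $\alpha\leftarrow\lceil K^{1/3}\rceil$. If at any point no unselected unit remains, return $S$.
> 2. *Phase 1.* Until this phase has spent at least $(\alpha+1)B$, add an unselected unit that maximizes $\|p_i\|_1/c_i$.
> 3. *Phase 2.* Until this phase has spent at least $(\alpha+1)B$, repeat the following. For each row $r$, order the unselected units by non-increasing $P_{ri}/c_i$. Among all rows $r$ and all non-empty prefixes $T$ of the $r$-th order with $c(T)\le2B$, choose a pair that maximizes $(\sum_{i\in T}P_{ri})^2/c(T)$, and add $T$.
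> 4. *Phase 3.* Until this phase has spent at least $2B$, add an unselected unit that maximizes $p(S)^\top p_i/c_i$.
> 5. Return $S$.

### Performance analysis of Algorithm 1

**Proof (of Theorem 3).** Fix a budget $B\in[\mathrm{OPT},2\,\mathrm{OPT}]$ and an optimal set $S^*$. The three phases spend at most $(\alpha+2)B$, $(\alpha+3)B$ and $3B$. The total is at most $(4\alpha+16)\,\mathrm{OPT}$, so it remains to prove feasibility.

No unit of $S^*$ is discarded. If the units run out, the output contains $S^*$ and is feasible. Assume therefore that all phases are completed. Let $S_1,S_2,S_3$ be the selected sets at the ends of the phases. Put
$$G(S)=\|p(S)\|^2\qquad\text{and}\qquad w=p(S^*\setminus S_2).$$
Call a selected unit *extra* if it is not in $S^*$. The extra units of the three phases cost at least $\alpha B$, $\alpha B$ and $B$, respectively.

*Phase 1.* The units of $S^*\setminus S_2$ are available throughout the first two phases and cost at most $B$ in total. So every unit chosen in Phase 1 has $\|p_i\|_1/c_i\ge\|w\|_1/B$. By non-negativity and the Cauchy–Schwarz inequality,
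$$\sum_{i\in S_1\setminus S^*}p_i^\top p(S_2)\ge\|p(S_1\setminus S^*)\|^2\ge\frac{\alpha^2\|w\|_1^2}{K}\ge\frac{\|w\|_1^2}{\alpha}.\tag{9}$$

*Phase 2.* Consider a row in which $w$ is largest. In its order, take the shortest prefix of cost at least $B$, or all unselected units if there is no such prefix. This prefix costs at most $2B$, and its entries in that row sum to at least $\|w\|_\infty$. Hence the chosen pair $(r,T)$, with $y=\sum_{i\in T}P_{ri}$, satisfies $y^2/c(T)\ge\|w\|_\infty^2/(2B)$.

Let $i$ be the last unit of $T$. By the choice of $T$,
$$(y-P_{ri})^2\le\frac{y^2}{c(T)}\,(c(T)-c_i),$$
and this also holds when $T=\{i\}$. It follows that $2yP_{ri}/c_i\ge y^2/c(T)$. By the ordering, the same inequality holds for every $i\in T$. Thus $p_i^\top p(S_2)\ge yP_{ri}\ge c_i\|w\|_\infty^2/(4B)$ for every unit added in Phase 2. Summing over the extra units of this phase and adding (9), we get
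$$\sum_{i\in S_2\setminus S^*}p_i^\top p(S_2)\ge\frac{\|w\|_1^2}{\alpha}+\frac{\alpha\|w\|_\infty^2}{4}\ge\|w\|_1\|w\|_\infty\ge\|w\|^2.\tag{10}$$

*Phase 3.* Let $\Gamma=G(S^*)-G(S^*\cap S_3)-\|w\|^2$. Consider a step with current set $S$, and put $w'=p(S^*\setminus S)$. Since $S_2\subseteq S\subseteq S_3$, we have $0\le w'\le w$ and
$$\Gamma+\|w\|^2\le G(S^*)-G(S^*\cap S)\le2p(S)^\top w'+\|w\|^2 .$$
The units of $S^*\setminus S$ are available and cost at most $B$. So the unit $i$ chosen in this step satisfies
$$2p(S)^\top p_i\ge\frac{c_i}{B}\max\{\Gamma,0\}.\tag{11}$$

Finally, $G(S_3)-G(S^*\cap S_3)$ is the sum of the non-negative terms $p_i^\top p_{i'}$ over all ordered pairs in $S_3\times S_3$ that contain an extra unit. By (10), the pairs inside $S_2$ contribute at least $\|w\|^2$. By (11), the pairs whose later-selected unit is an extra unit of Phase 3 contribute at least $\Gamma$. These two families are disjoint, so
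$$G(S_3)\ge G(S^*\cap S_3)+\|w\|^2+\Gamma=G(S^*)\ge C.\qquad∎$$

## 5 Conclusion

Packing and covering under a non-negative sum-of-squares constraint both have a PTAS for two squares, but they separate when the number of squares grows. Packing keeps a constant factor. Covering has an $O(K^{1/3})$-approximation and, under Almost-ETH, no $2^{(\log K)^{1-\epsilon}}$-approximation.

Our results leave three questions open. Is there a polynomial time $K^\epsilon$-approximation for every fixed $\epsilon>0$? Is every constant factor NP-hard? Our instances can be decided in quasi-polynomial time by solving the underlying cut problem, so this would need a different construction. Finally, is a constant factor possible when $K$ is polylogarithmic in $n$, a range that Theorem 1 does not reach?

## References

Aaronson, S.; Impagliazzo, R.; and Moshkovitz, D. 2014. AM with Multiple Merlins. In *IEEE Conference on Computational Complexity (CCC)*.

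Alon, N.; Feige, U.; Wigderson, A.; and Zuckerman, D. 1995. Derandomized Graph Products. *Comput. Complex.*, 5(1): 60–75.

Barak, B.; Brandão, F. G. S. L.; Harrow, A. W.; Kelner, J.; Steurer, D.; and Zhou, Y. 2012. Hypercontractivity, Sum-of-Squares Proofs, and Their Applications. In *ACM Symposium on Theory of Computing (STOC)*.

Bhattiprolu, V. 2026. Inapproximability of L1→L2 Subspace Distortion. arXiv:2611.22531.

Chan, S. O.; Papailiopoulos, D.; and Rubinstein, A. 2016. On the Approximability of Sparse PCA. In *Conference on Learning Theory (COLT)*. arXiv:1507.05950.

Chau, C.; Elbassioni, K. M.; and Khonji, M. 2016. Truthful Mechanisms for Combinatorial Allocation of Electric Power in Alternating Current Electric Systems for Smart Grid. *ACM Trans. Economics and Comput.*, 5(1): 7:1–7:29.

Dinur, I. 2007. The PCP Theorem by Gap Amplification. *J. ACM*, 54(3): 12.

Dyer, M. E.; Füredi, Z.; and McDiarmid, C. 1992. Volumes Spanned by Random Points in the Hypercube. *Random Struct. Algorithms*, 3(1): 91–106.

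Elbassioni, K. M.; Karapetyan, A.; and Nguyen, T. T. 2019. Approximation Schemes for r-Weighted Minimization Knapsack Problems. *Ann. Oper. Res.*, 279(1–2): 367–386.

Elbassioni, K. M.; and Nguyen, T. T. 2017. Approximation Algorithms for Binary Packing Problems with Quadratic Constraints of Low cp-Rank Decompositions. *Discret. Appl. Math.*, 230: 56–70.

Klimm, M.; Pfetsch, M. E.; Raber, R.; and Skutella, M. 2022. Packing under Convex Quadratic Constraints. *Math. Program.*, 192(1): 361–386.

Kővári, T.; Sós, V. T.; and Turán, P. 1954. On a Problem of K. Zarankiewicz. *Colloq. Math.*, 3: 50–57.

Manurangsi, P. 2026. Almost-Polynomial Ratio Almost-ETH-Hardness of Approximating Densest k-Subgraph. arXiv:1611.05991, version of October 2026. An earlier version appeared in STOC 2017.

Nguyen, T. T.; Elbassioni, K.; Karapetyan, A.; and Khonji, M. 2023. Improved Approximation Guarantees for Power Scheduling Problems With Sum-of-Squares Constraints. arXiv:2312.15432.

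Papadimitriou, C. H.; and Yannakakis, M. 1991. Optimization, Approximation, and Complexity Classes. *J. Comput. Syst. Sci.*, 43(3): 425–440.

Yu, L.; and Chau, C. 2013. Complex-Demand Knapsack Problems and Incentives in AC Power Systems. In *International Conference on Autonomous Agents and Multi-Agent Systems (AAMAS)*, 973–980.
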